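# Subquadratically many multipliers close the duality gap of the generalized trace ratio problem with few columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Xia closed the duality gap of the generalized trace ratio problem over $n\times p$ matrices with orthonormal columns, using a matrix S-lemma with more than $n^2/2$ scalar multipliers. We prove by a probabilistic construction that there is a matrix S-lemma, and hence a semidefinite dual with zero gap, that has $O(p^6n^{1.96})$ multipliers and linear matrix inequalities of total order $O(n^{2.05})$. The constants are absolute, so $o(n^2)$ multipliers suffice when $p=o(n^{1/150})$. We also limit further savings. For the identity weight, $p\le n/2$ and $p\to\infty$, every zero-gap semidefinite dual with $o(np)$ multipliers has order at least $\binom np^{1-o(1)}$. Order $\binom np$ is attainable with no multipliers at all.

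**Keywords** Trace ratio problem · Stiefel manifold · Matrix S-lemma · Strong duality · Semidefinite representation

**Mathematics Subject Classification** 90C22 · 90C32 · 90C46

## 1 Introduction

Let $G\in\mathbb S^p$ and $A\in\mathbb S^n$ be positive definite, let $B\in\mathbb S^n$, and let $p\le n$. The generalized trace ratio problem is

$$
{\rm (GTRP)}\qquad \max\ \frac{\operatorname{tr}(GX^TBX)}{\operatorname{tr}(GX^TAX)}\qquad {\rm s.t.}\quad X^TX=I_p,\quad X\in\mathbb R^{n\times p}.
$$

Yang and Xia [17] proved that its Lagrangian duality gap vanishes once the redundant constraint $XX^T\preceq I_n$ is added and all constraints are divided by the denominator. They also showed that neither step is sufficient alone. The redundant constraint has a full symmetric $n\times n$ multiplier, however small $p$ is, although the problem has only $np$ variables. We ask whether quadratically many multipliers are necessary.

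To allow other reformulations, we call any program

$$
{\rm (D)}\qquad \inf\Big\{\mu:\ L(\mu A-B)+\sum_{j=1}^d y_jM_j\succeq0,\ \ y\in\mathbb R^d\Big\}
$$

a *semidefinite dual of order $m$ with $d$ multipliers*. Here $L:\mathbb S^n\to\mathbb S^m$ is linear and $M_j\in\mathbb S^m$. These may depend on $n$ and $G$, but not on $A$ or $B$. Several inequalities count as one block diagonal inequality. The dual has *zero gap* if its value equals $v({\rm GTRP})$ for all $A\succ0$ and all $B$.

Two extreme designs are known. The dual in [17] has order $np+n+1$ and $\binom{n+1}2+\binom{p+1}2$ multipliers. It continues the work of Anstreicher, Wolkowicz and their coauthors on redundant matrix constraints [2,3]. The classical semidefinite formulation of the sum of the $p$ largest eigenvalues [1,13] also uses a full matrix multiplier.

At the other extreme, for $G=I_p$ one can take $d=0$ and let $L(Q)$ be the $p$-th additive compound of $Q$, whose eigenvalues are the sums of $p$ eigenvalues of $Q$ [14,15]. The order is then $\binom np$. The lower bounds in [9,14] use the degree of an algebraic boundary, and concern either the case $d=0$ or the order alone. We know of no earlier formulation with $o(n^2)$ multipliers and order $O(n^C)$, where $C$ does not depend on $p$.

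We prove the following.

- For every $G\succ0$ there is a zero-gap dual of order $O(n^{2.05})$ with $O(p^6n^{1.96})$ multipliers (Theorems 1 and 2).
- Let $G=I_p$, $p\le n/2$ and $1/p\le\varepsilon\le1/50$. Every zero-gap dual with at most $\varepsilon^2np$ multipliers has order at least $\binom np^{1-50\varepsilon}$ (Theorem 3).

The first is our main result. It is an asymptotic existence theorem with very large constants, and we claim no computational advantage for it.

In the construction, the multiplier $W$ is evaluated only on a fixed family of subspaces, and $X$ is written as an average of matrices with columns in those subspaces. Testing semidefiniteness on subspaces is a familiar way to obtain approximations [4]. To obtain an exact result, we need a tuple of subspaces none of which is nearly orthogonal to a vector in the range of $X$. Many alternative tuples must therefore be available. We build them from real tensor products, so that the restrictions of $W$ to all of them are determined by few numbers. This is the kind of saving that underlies Karatsuba multiplication. The covering requirement resembles that of subspace designs [11], and one correction step is a Kashin representation in the sense of [12].

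Section 2 contains the construction, Section 3 the lower bound, and Section 4 the questions that remain.

**Notation.** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices with the trace inner product, and ${\rm St}(n,p)=\{X\in\mathbb R^{n\times p}:X^TX=I_p\}$. For a subspace $E$, $\mathbb S(E)$ consists of the symmetric matrices with range in $E$, and $\mathbb S_+(E)$ of the positive semidefinite ones among them. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We write $\operatorname{avg}_i$ for $\frac1q\sum_{i=1}^q$. Logarithms are natural unless a base is shown. All implied constants are absolute.

## 2 Strong duality for (GTRP) with fewer multipliers

We use two known results.

**Lemma 1 (Matrix S-lemma [17, Theorem 1]).** *Let $H\in\mathbb S^p$ and $Q\in\mathbb S^n$. Then*

$$
\operatorname{tr}(HX^TQX)\ge0\quad\text{for all }X\in{\rm St}(n,p)\tag{1}
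$$

*if and only if there are $M\in\mathbb S^p$ and $W\succeq0$ with $\operatorname{tr}M+\operatorname{tr}W\le0$ and $H\otimes Q+M\otimes I_n+I_p\otimes W\succeq0$.*

**Lemma 2 (Hypercontractivity [6]).** *Let $f(\omega)=\sum_S\hat f(S)\prod_{j\in S}\omega_j$, where the $\omega_j$ are independent uniform signs. For $\ell\ge2$,*

$$
(\mathbb E|f|^\ell)^{2/\ell}\le\sum_S(\ell-1)^{|S|}\hat f(S)^2.
$$

### 2.1 Splitting systems

**Definition 1.** Let $\mathcal E$ be a finite family of subspaces of $\mathbb R^n$, and let $\mathcal T$ be a set of $q$-tuples of members of $\mathcal E$. We call $(\mathcal E,\mathcal T)$ a *splitting system* for ${\rm St}(n,p)$ if the following holds. For every $X\in{\rm St}(n,p)$ there are $(E_1,\dots,E_q)\in\mathcal T$ and matrices $Y_i\in\mathbb R^{n\times p}$ with columns in $E_i$ such that

$$
X=\operatorname{avg}_iY_i,\qquad I_n-\operatorname{avg}_iY_iY_i^T\in\sum_{E\in\mathcal E}\mathbb S_+(E).\tag{2}
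$$

Its *multiplier space* is $\mathcal W=\sum_{E\in\mathcal E}\mathbb S(E)$. By (2), $I_n\in\mathcal W$.

**Lemma 3.** *Given a splitting system, (1) holds if and only if there are $M\in\mathbb S^p$ and $W\in\mathcal W$ satisfying the following conditions.*

(a) $\operatorname{tr}M+\operatorname{tr}W\le0$.

(b) *$x^TWx\ge0$ for all $E\in\mathcal E$ and $x\in E$.*

(c) *For every $(E_1,\dots,E_q)\in\mathcal T$ and all $Y_i\in\mathbb R^{n\times p}$ with columns in $E_i$, the matrix $X=\operatorname{avg}_iY_i$ satisfies*

$$
\operatorname{tr}(HX^TQX)+\operatorname{tr}(MX^TX)+\operatorname{avg}_i\operatorname{tr}(Y_i^TWY_i)\ge0 .
$$

*These conditions are linear matrix inequalities in $(H\otimes Q,M,W)$ of total order*

$$
1+\sum_{E\in\mathcal E}\dim E+p\sum_{(E_1,\dots,E_q)\in\mathcal T}\ \sum_{i=1}^q\dim E_i.\tag{3}
$$

*Proof.* Conditions (b) and (c) ask that certain quadratic forms be nonnegative on linear spaces. This gives (3).

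Assume (1), and take $M$ and $W_0\succeq0$ from Lemma 1. They satisfy (a) and (b). They satisfy (c) because $Y\mapsto\operatorname{tr}(Y^TW_0Y)$ is convex. All three conditions involve $W_0$ only through its inner products with elements of $\mathcal W$. We may therefore replace $W_0$ by its orthogonal projection onto $\mathcal W$.

Conversely, assume (a)–(c). Let $X\in{\rm St}(n,p)$ and choose $Y_i$ as in (2). By (b), $\operatorname{avg}_i\operatorname{tr}(Y_i^TWY_i)\le\operatorname{tr}W$. Then (c) and (a) give $\operatorname{tr}(HX^TQX)\ge-\operatorname{tr}M-\operatorname{tr}W\ge0$. ∎

The second requirement in (2) is stronger than positive semidefiniteness. The next lemma obtains it from ordinary positive semidefiniteness in a smaller dimension $a\ge p$. We say that a tuple $(E_1,\dots,E_q)$ of subspaces of $\mathbb R^a$ *splits* $U\in{\rm St}(a,p)$ if there are $V_i\in\mathbb R^{a\times p}$ with columns in $E_i$ such that

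$$
\operatorname{avg}_iV_i=U,\qquad\operatorname{avg}_iV_iV_i^T\preceq I_a .
$$

For $E\subseteq\mathbb R^a$, put $E^b=E\oplus\dots\oplus E\subseteq\mathbb R^{ab}$.

**Lemma 4.** *Let $\mathcal T_0$ be a finite set of $q$-tuples of subspaces of $\mathbb R^a$ such that any $b$ matrices in ${\rm St}(a,p)$ are split by a common member of $\mathcal T_0$. Let $\mathcal T$ consist of the tuples $(E_1^b,\dots,E_q^b)$ with $(E_1,\dots,E_q)\in\mathcal T_0$. Let $\mathcal E$ consist of all these spaces $E_i^b$ and the $b$ coordinate copies of $\mathbb R^a$. Then $(\mathcal E,\mathcal T)$ is a splitting system for ${\rm St}(ab,p)$.*

*Proof.* Cut $X\in{\rm St}(ab,p)$ into $b$ blocks of $a$ rows. Write the $j$-th block as $U_jR_j$, with $U_j\in{\rm St}(a,p)$ and $R_j\in\mathbb R^{p\times p}$. Stack the $R_j$ into $R\in\mathbb R^{bp\times p}$. Then $R^TR=X^TX=I_p$, so $RR^T\preceq I_{bp}$.

Choose a tuple that splits every $U_j$, by matrices $V_{1j},\dots,V_{qj}$. Put $\widehat V_i=\operatorname{Diag}(V_{i1},\dots,V_{ib})$ and $Y_i=\widehat V_iR$. The columns of $Y_i$ lie in $E_i^b$, and $\operatorname{avg}_iY_i=X$. Moreover,

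$$
I_{ab}-\operatorname{avg}_iY_iY_i^T=\operatorname{avg}_i\widehat V_i(I_{bp}-RR^T)\widehat V_i^T+\operatorname{Diag}_{j}\big(I_a-\operatorname{avg}_iV_{ij}V_{ij}^T\big).
$$

The $i$-th term of the first average on the right lies in $\mathbb S_+(E_i^b)$. Each diagonal block of the last matrix is positive semidefinite. ∎

We now give a sufficient condition for splitting. From here on, $\delta=1/(200p)$.

**Lemma 5.** *Let $F_1,\dots,F_q\in\mathbb R^{s\times a}$ and $U\in{\rm St}(a,p)$. Suppose that*

(H1) *$\operatorname{avg}_iF_i^TF_i\preceq(1+\delta)I_a$;*

(H2) *$\operatorname{avg}_i\operatorname{dist}(F_iw,\operatorname{range}F_iU)\ge1-\delta$ for every unit vector $w$ with $U^Tw=0$;*

(H3) *$|F_iUc|\ge|c|/4$ for every $i$ and every $c\in\mathbb R^p$.*

*Then $(\operatorname{range}F_1^T,\dots,\operatorname{range}F_q^T)$ splits $U$.*

*Proof.* Let $N_i$ be the orthogonal projection onto $(\operatorname{range}F_iU)^\perp$. Put $K_i=(F_iU)^+F_i$, where $+$ denotes the pseudoinverse. By (H3), $K_iU=I_p$ and $|K_iw|\le4|(I-N_i)F_iw|$. If $U^Tw=0$, then (H1), (H2) and the Cauchy–Schwarz inequality give

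$$
\operatorname{avg}_i|K_iw|^2\le16\big(1+\delta-(1-\delta)^2\big)|w|^2\le48\delta|w|^2.\tag{4}
$$

Put $\Delta=U^T-\operatorname{avg}_iK_i$. Both $\Delta$ and $N_iF_i$ vanish on the range of $U$. Hence (4) and (H2) imply, for every $w\in\mathbb R^a$,

$$
|\Delta w|\le\frac{\sqrt{48\delta}}{1-\delta}\operatorname{avg}_i|N_iF_iw|\le7\sqrt\delta\,\operatorname{avg}_i|N_iF_iw|.
$$

Each row of $\Delta$ thus defines a linear functional of $(N_iF_iw)_i\in(\mathbb R^s)^q$. Its norm is at most $7\sqrt\delta$ with respect to the norm $\operatorname{avg}_i|x_i|$. Extend these functionals by the Hahn–Banach theorem. We obtain matrices $\Xi_i\in\mathbb R^{p\times s}$ with rows of length at most $7\sqrt\delta$ such that $\Delta=\operatorname{avg}_i\Xi_iN_iF_i$. In particular, $\|\Xi_i\|^2\le49p\delta$.

Define $V_i^T=K_i+\Xi_iN_iF_i$. The columns of $V_i$ lie in the range of $F_i^T$. Also $\operatorname{avg}_iV_i=U$ and $V_i^TU=I_p$. If $U^Tw=0$, then $\operatorname{avg}_iV_i^Tw=0$, and so

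$$
\begin{aligned}
\operatorname{avg}_i|V_i^T(Uc+w)|^2&=|c|^2+\operatorname{avg}_i|V_i^Tw|^2\\
&\le|c|^2+\big(96\delta+98p\delta(1+\delta)\big)|w|^2\le|c|^2+|w|^2 .
\end{aligned}
$$

This says that $\operatorname{avg}_iV_iV_i^T\preceq I_a$. ∎

### 2.2 A splitting system with a small multiplier space

Fix $k=2^{19}$, and let $q=k^r$ with $r\ge1$. For $\omega=(\omega_1,\dots,\omega_r)\in(\{\pm1\}^k)^r$, define the unit vector

$$
z(\omega)=q^{-1/2}\,\omega_1\otimes\dots\otimes\omega_r\in\mathbb R^q .
$$

Multiply each $\omega_t$ entrywise by a column of a fixed Hadamard matrix of order $k$. The $k^r$ choices of columns give an orthonormal basis $z_1(\omega),\dots,z_q(\omega)$ of $\mathbb R^q$. For uniformly random $\omega$, each $z_i(\omega)$ has the distribution of $z(\omega)$.

**Lemma 6.** *The matrices $z(\omega)z(\omega)^T$ span a space of dimension at most $2^{-r}q^2$. For every orthogonal projection $\Pi$ of rank $j$ on $\mathbb R^q$,*

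$$
\Pr_\omega\big(|\Pi z(\omega)|^2\ge1/2\big)\le(4j/q)^{513/2}.\tag{5}
$$

*Proof.* Each $\omega_t\omega_t^T$ is symmetric with constant diagonal. Such matrices form a space of dimension $1+\binom k2\le k^2/2$. Taking tensor products proves the first claim.

For the second claim, expand

$$
f(\omega)=|\Pi z(\omega)|^2=\frac1q\sum_{\alpha,\beta\in\{1,\dots,k\}^r}\Pi_{\alpha\beta}\prod_{t=1}^r\omega_{t,\alpha_t}\omega_{t,\beta_t}.
$$

A pair $(\alpha,\beta)$ differing in $e$ positions produces a multilinear monomial of degree $2e$. Exactly $2^ek^{r-e}$ pairs produce that monomial. By Cauchy–Schwarz, its squared coefficient is at most $q^{-1}(2/k)^e$ times the sum of $\Pi_{\alpha\beta}^2$ over these pairs.

Take $\ell=513$, so that $(\ell-1)^2=k/2$. Lemma 2 gives $(\mathbb Ef^\ell)^{2/\ell}\le\|\Pi\|_F^2/q=j/q$. Markov's inequality now gives (5). ∎

Assume that $p\le n^{1/150}$ and that $n$ exceeds a sufficiently large absolute constant. Set

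$$
a=\lceil n^{24/25}\rceil,\quad b=\lceil n^{1/25}\rceil,\quad r=\lfloor\log_ka\rfloor,\quad q=k^r,\quad s=\lceil p^3n^{1/200}\rceil.\tag{6}
$$

Then $n\le ab\le4n$ and $a/k<q\le a$. Given $\Gamma_1,\dots,\Gamma_q\in\mathbb R^{s\times a}$ and $z\in\mathbb R^q$ with coordinates $z^{(1)},\dots,z^{(q)}$, put

$$
F(z)=\sum_{j=1}^qz^{(j)}\Gamma_j,\qquad E(z)=\operatorname{range}F(z)^T .
$$

**Lemma 7.** *With the parameters (6), there are matrices $\Gamma_j$ and a set $\Omega\subseteq(\{\pm1\}^k)^r$ of size $O(np\log n)$ with the following property. Any $b$ matrices in ${\rm St}(a,p)$ are split by a common tuple $\big(E(z_1(\omega)),\dots,E(z_q(\omega))\big)$ with $\omega\in\Omega$.*

*Proof.* We use three facts about standard Gaussian variables.

- A $\nu\times a$ Gaussian matrix has norm at most $\sqrt\nu+\sqrt a+t$, except with probability at most $e^{-t^2/2}$ [8].
- A 1-Lipschitz function of a Gaussian vector has variance at most 1. It falls more than $t$ below its mean with probability at most $e^{-t^2/2}$ [7].
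- For Gaussian $g\in\mathbb R^s$ and fixed $x$, we have $\Pr(|x+g|^2\le s/2)\le e^{-s/16}$. This follows from Markov's inequality and $\mathbb Ee^{-|x+g|^2/2}\le2^{-s/2}$.

Let all entries of the $\Gamma_j$ be independent $N(0,1/s)$ variables. For orthonormal vectors $z$, the matrices $F(z)$ are then independent copies of $\Gamma_1$.

Put $\eta=\delta/(20q)$. Choose $\eta$-nets $\mathcal N_p\subseteq{\rm St}(a,p)$ and $\mathcal N_{p+1}\subseteq{\rm St}(a,p+1)$ in the Frobenius norm, and an $\eta$-net $\mathcal C$ of the unit sphere of $\mathbb R^p$. By the usual volume bound, we can arrange that

$$
\log|\mathcal N_p|,\ \log|\mathcal N_{p+1}|=O(ap\log n),\qquad\log|\mathcal C|=O(p\log n).
$$

By (6), $\delta^2qs$ is at least an absolute constant times $apn^{1/200}$. Steps 1–3 establish three properties of the $\Gamma_j$, each with probability tending to 1 as $n\to\infty$, uniformly in $p$.

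*Step 1: the upper bound.* For every $\omega$,

$$
\operatorname{avg}_iF(z_i(\omega))^TF(z_i(\omega))=\operatorname{avg}_i\Gamma_i^T\Gamma_i .
$$

Apply the first Gaussian fact to the stacked $qs\times a$ matrix, with $t=\delta\sqrt{qs}/5$. Since $\sqrt a\le t$ and $(1+2\delta/5)^2\le1+\delta$, condition (H1) holds for all $\omega$ with probability tending to 1. It implies

$$
\|F(z_i(\omega))\|\le\sqrt{2q}.\tag{7}
$$

*Step 2: the average distance.* Fix $\omega$ and $(U,w)\in\mathcal N_{p+1}$, and write $F_i=F(z_i(\omega))$. The distances $\operatorname{dist}(F_iw,\operatorname{range}F_iU)$ are independent. Each is distributed as $|g|/\sqrt s$, with $g$ standard Gaussian in $\mathbb R^{s-p}$. By the variance bound, their mean is at least $\sqrt{(s-p-1)/s}\ge1-\delta/4$. Gaussian concentration shows that

$$
\operatorname{avg}_i\operatorname{dist}(F_iw,\operatorname{range}F_iU)\ge1-\delta/2\tag{8}
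$$

fails with probability at most $\exp(-\delta^2qs/32)$. There are $2^{kr}=\exp(O(\log n))$ values of $\omega$. A union bound gives (8) for all $\omega$ and all points of $\mathcal N_{p+1}$.

*Step 3: degenerate blocks are rare.* Fix $U\in\mathcal N_p$. Call $z$ *bad for $U$* if $|F(z)Uc|\le1/2$ for some $c\in\mathcal C$. Let $\beta(U)$ be the probability over $\omega$ that $z(\omega)$ is bad for $U$. This is a function of the $\Gamma_j$. Put

$$
\theta=\frac1{4bq},\qquad\tau=\Big\lceil\frac q4\,\theta^{2/513}\Big\rceil .
$$

Draw independent copies $\zeta_1,\dots,\zeta_\tau$ of $z(\omega)$, independently of the $\Gamma_j$. Let $\mathcal B$ be the event that every $\zeta_j$ is bad for $U$ and has squared distance greater than $1/2$ from the span of its predecessors. We estimate $\Pr(\mathcal B)$ in two ways.

First condition on matrices $\Gamma_j$ for which $\beta(U)\ge2\theta$. Each span of predecessors has dimension at most $\tau-1$. By (5), the next vector violates the distance condition with probability at most $\theta$. So the conditional probability of $\mathcal B$ is at least $\theta^\tau$.

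Next condition on a sequence $\zeta_1,\dots,\zeta_\tau$ satisfying the distance conditions. Given $F(\zeta_1),\dots,F(\zeta_{j-1})$, the vector $F(\zeta_j)Uc$ is a fixed vector plus $\rho g/\sqrt s$, where $\rho^2>1/2$ and $g$ is standard Gaussian. By the third Gaussian fact, $\zeta_j$ is bad with conditional probability at most $|\mathcal C|e^{-s/16}$. Thus $\Pr(\mathcal B)\le(|\mathcal C|e^{-s/16})^\tau$.

Since $s\ge32\log(|\mathcal C|/\theta)$ for large $n$, the two estimates give

$$
\Pr\big(\beta(U)\ge2\theta\big)\le\big(|\mathcal C|e^{-s/16}/\theta\big)^\tau\le e^{-s\tau/32}.
$$

By (6), $s\tau$ is at least an absolute constant times $ap^3n^{1/200-2/513}$. As $1/200>2/513$, a union bound gives

$$
\beta(U)<\frac1{2bq}\quad\text{for all }U\in\mathcal N_p.\tag{9}
$$

*Step 4: the choice of $\Omega$.* Fix matrices $\Gamma_j$ with the properties in Steps 1–3. Call $\omega$ *good* for $(U_1',\dots,U_b')\in\mathcal N_p^b$ if no $z_i(\omega)$ is bad for any $U_j'$. By (9), a random $\omega$ is good for a given $b$-tuple with probability at least $1/2$.

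Sample $\lceil b\log_2|\mathcal N_p|\rceil+1=O(np\log n)$ independent values of $\omega$. With positive probability, the sample contains a good value for every $b$-tuple. Let $\Omega$ be such a sample.

*Step 5: passing from the nets to all matrices.* Let $U_1,\dots,U_b\in{\rm St}(a,p)$. Choose $\omega\in\Omega$ that is good for their nearest points in $\mathcal N_p$. Write $F_i=F(z_i(\omega))$, and let $U$ be any of the $U_j$. By (7), every unit vector $c$ satisfies

$$
|F_iUc|\ge1/2-2\eta\sqrt{2q}\ge1/4 .
$$

This is (H3).

For (H2), let $w$ be a unit vector with $U^Tw=0$, and let $(U',w')\in\mathcal N_{p+1}$ be nearest to $(U,w)$. Let $c_i$ minimize $|F_i(w-Uc)|$ over $c$. By (H3) and (7), $|c_i|\le4\sqrt{2q}$. Hence

$$
\operatorname{dist}(F_iw',\operatorname{range}F_iU')\le|F_i(w'-U'c_i)|\le\operatorname{dist}(F_iw,\operatorname{range}F_iU)+10q\eta .
$$

Since $10q\eta=\delta/2$, (8) implies (H2). Lemma 5 completes the proof. ∎

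**Theorem 1 (Compressed matrix S-lemma).** *For all $1\le p\le n$ there is a splitting system for ${\rm St}(n,p)$ such that $\dim\mathcal W=O(p^6n^{1.96})$ and the total order (3) is $O(n^{2.05})$. Consequently, for all $H\in\mathbb S^p$ and $Q\in\mathbb S^n$, statement (1) is equivalent to the solvability of the linear matrix inequalities (a)–(c) in $O(p^6n^{1.96})$ scalar unknowns.*

*Proof.* If $p>n^{1/150}$, or if $n$ is bounded by an absolute constant, take $q=1$ and the single subspace $\mathbb R^n$. This recovers Lemma 1, which meets both bounds in these cases.

Otherwise, Lemmas 7 and 4 give a splitting system for ${\rm St}(ab,p)$. Let $x=F(z)^T\xi$ and $x'=F(z)^T\xi'$ belong to $E(z)$. Then

$$
xx'^T=\sum_{j,l}z^{(j)}z^{(l)}\,\Gamma_j^T\xi\xi'^T\Gamma_l
$$

is a fixed linear function of $zz^T\otimes\xi\xi'^T$. By Lemma 6, these matrices span a space of dimension at most $2^{-r}q^2s^2$ as $z$ runs over all $z(\omega)$. Every $a\times a$ block of a matrix in $\mathbb S(E(z)^b)$ lies in that space. Since $2^r=q^{1/19}\ge\frac12n^{24/475}$,

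$$
\dim\mathcal W\le ba^2+2^{-r}b^2q^2s^2=O(n^{49/25})+O\big(p^6n^{2+1/100-24/475}\big)=O(p^6n^{1.96}).
$$

The total order is at most

$$
1+ab+(p+1)|\Omega|qbs=O(p^5n^{2.005}\log n)=O(n^{2.05}),
$$

where the last step uses $p\le n^{1/150}$.

Finally, regard ${\rm St}(n,p)$ as a subset of ${\rm St}(ab,p)$ by adding zero rows, and project every subspace onto the first $n$ coordinates. Deleting the other coordinates preserves (2) and increases none of the dimensions counted above. The last assertion follows from Lemma 3. ∎

**Theorem 2.** *For all $p\le n$ and all $G\succ0$, (GTRP) has a zero-gap semidefinite dual of order $O(n^{2.05})$ with $O(p^6n^{1.96})$ multipliers. The dual optimum is attained.*

*Proof.* The denominator in (GTRP) is positive. So $\mu\ge v({\rm GTRP})$ if and only if (1) holds with $H=G$ and $Q=\mu A-B$. Minimize $\mu$ subject to the inequalities of Theorem 1. ∎

*Remark 1.* Take $H=I_p$ and $Q=(t/p)I_n-B$ in Theorem 1. This gives an exact semidefinite representation of the inequality $\lambda_1(B)+\dots+\lambda_p(B)\le t$ for the $p$ largest eigenvalues. It has order $O(n^{2.05})$ and $O(p^6n^{1.96})$ auxiliary variables.

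## 3 A duality gap for small duals with too few multipliers

Throughout this section, $G=I_p$ and $p\le n/2$. We identify a $p$-dimensional subspace $P$ with its orthogonal projection. We use standard facts on the dimension and generic smoothness of semialgebraic sets and maps [5]. Local expansions at a generic point were used by Scheiderer [16] to rule out semidefinite representations. Here they serve to count multipliers.

The first lemma is a version of the factorization theorem of [10] that keeps track of $d$.

**Lemma 8.** *Suppose there is a zero-gap dual of order $m$ with $d$ multipliers. Then there are $m'\le m$, a linear map $L:\mathbb S^n\to\mathbb S^{m'}$, a subspace $\mathcal M\subseteq\mathbb S^{m'}$ of dimension at most $d$, and matrices $Z_P\succeq0$ indexed by the $p$-dimensional subspaces, with the following properties.*

(F1) *$\langle Z_P,L(Q)+M\rangle=\langle P,Q\rangle$ for all $Q\in\mathbb S^n$ and $M\in\mathcal M$.*

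(F2) *If $\min_P\langle P,Q\rangle=0$, then $L(Q)+M\succeq0$ for some $M\in\mathcal M$.*

*Proof.* Let $\mathcal M$ be the span of the $M_j$ in (D), and put

$$
\mathcal S=\{(Q,M)\in\mathbb S^n\times\mathcal M:\ L(Q)+M\succeq0\}.
$$

Use the zero gap for $A=I_n$ and $B=-Q$. It shows that $\langle P,Q\rangle\ge0$ on $\mathcal S$ for every $P$. It also shows that each $Q$ as in (F2) is a limit of first coordinates of points of $\mathcal S$. These $Q$ include all matrices $vv^T$, so $\operatorname{span}\mathcal S$ projects onto $\mathbb S^n$.

Choose a linear map $\sigma$ with $(Q,\sigma(Q))\in\operatorname{span}\mathcal S$ for all $Q$. Replace $L$ by $L+\sigma$, and $\mathcal M$ by $\{M:(0,M)\in\operatorname{span}\mathcal S\}$. In the new coordinates, $\mathcal S$ spans $\mathbb S^n\times\mathcal M$. Restrict all matrices to the sum of the ranges of $L(Q)+M$ over $\mathcal S$. This leaves $\mathcal S$ unchanged and makes the inequality strictly feasible. Semidefinite duality, applied to the nonnegative functional $\langle P,Q\rangle$, gives $Z_P\succeq0$ satisfying (F1).

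Now compress all matrices to the sum of the ranges of the $Z_P$. This preserves (F1) and positive semidefiniteness, and some finite sum $\bar Z$ of the $Z_P$ becomes positive definite. Let $Q$ be as in (F2), and take $Q_j\to Q$ and $M^{(j)}\in\mathcal M$ with $L(Q_j)+M^{(j)}\succeq0$. By (F1), the inner products of these matrices with $\bar Z$ are bounded. A subsequence therefore converges, which proves (F2). ∎

The next lemma shows that, within a small space of quadratic forms, one vanishing off-diagonal block can force a form to be scalar on a large subspace.

**Lemma 9.** *Let $\mathcal Q$ be a space of quadratic forms on a Euclidean space $V_0$, with $|\cdot|^2\in\mathcal Q$ and $\dim\mathcal Q\le D$. Let $\alpha\le\beta$ be positive integers such that*

$$
\alpha\beta\ge2D,\qquad\dim V_0-4D/\alpha\ge2\alpha+\beta .
$$

*Then there are a subspace $V\subseteq V_0$ of codimension at most $4D/\alpha$ and an orthonormal basis $e_1,\dots,e_h$ of $V$ with the following property. If the bilinear form of $\Theta\in\mathcal Q$ satisfies*

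$$
\Theta(e_i,e_j)=0\quad\text{for all }i\le\alpha<j\le\alpha+\beta,\tag{10}
$$

*then $\Theta$ is a multiple of $|\cdot|^2$ on $V$.*

*Proof.* Choose $V$ minimizing $\dim(\mathcal Q|_V)+\frac\alpha4\operatorname{codim}V$. Comparison with $V_0$ gives $\operatorname{codim}V\le4D/\alpha$. Hence $h=\dim V\ge2\alpha+\beta\ge3\alpha$. Regard $\mathcal Q|_V$ as a subspace of $\mathbb S^h$, and let $\mathcal Q_\rho$ be the set of its elements of rank $\rho$.

At a smooth point $\Theta$ of $\mathcal Q_\rho$, every tangent vector vanishes as a quadratic form on $\ker\Theta$. This kernel has codimension $\rho$ in $V$. By the minimality of $V$, restriction to it loses at most $\alpha\rho/4$ dimensions of $\mathcal Q|_V$. Thus

$$
\dim\mathcal Q_\rho\le\alpha\rho/4.\tag{11}
$$

Write points of ${\rm St}(h,\alpha+\beta)$ as $(X,Y)$, where $X$ has $\alpha$ columns. We show that the points with $X^T\Theta Y=0$ for some nonscalar $\Theta\in\mathcal Q|_V$ form a set of positive codimension. Any point outside this set extends to the required basis.

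*Case 1: every eigenspace of $\Theta$ meets $\operatorname{range}X$ in dimension at most $\alpha/2$.* Fix $\Theta$. Under an infinitesimal rotation by a skew-symmetric matrix $J$, the derivative of $X^T\Theta Y$ is $X^T(\Theta J-J\Theta)Y$. A matrix $K\in\mathbb R^{\alpha\times\beta}$ is orthogonal to all these derivatives exactly when $\Theta$ commutes with $XKY^T+YK^TX^T$. Multiplying that relation by $Y$ on the right gives

$$
\Theta XK=XK(Y^T\Theta Y).
$$

So for each vector $f$ in an eigenbasis of $Y^T\Theta Y$, the vector $XKf$ lies in a prescribed eigenspace of $\Theta$. Such matrices $K$ form a space of dimension at most $\alpha\beta/2$. The differential therefore has rank at least $\alpha\beta/2\ge D$. For fixed $\Theta$, the points in this case have codimension at least $D$. Up to scaling, $\Theta$ has at most $D-1$ parameters, so the union has positive codimension.

*Case 2: some eigenspace meets $\operatorname{range}X$ in dimension greater than $\alpha/2$.* Subtract the corresponding multiple of the identity. We still have $X^T\Theta Y=0$. Now $\Theta\in\mathcal Q_\rho$ for some $\rho\ge1$, and $j=\operatorname{rank}\Theta X<\alpha/2$. By (11) and scaling, it suffices to show that, for fixed $\Theta$ and $j$, these points have codimension at least $\alpha\rho/4$.

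Recall that the $\alpha$-dimensional subspaces of $\mathbb R^h$ meeting a fixed $t$-dimensional subspace in dimension exactly $i$ have codimension $i(h-\alpha-t+i)$, if any exist.

If $\rho\ge2j$, apply this to $\ker\Theta$. The codimension is $(\alpha-j)(\rho-j)\ge\alpha\rho/4$.

If $\rho<2j$, then $\rho<\alpha$. Put $i=\dim(\operatorname{range}X\cap\operatorname{range}\Theta)$. This condition on $X$ has codimension $i(h-\alpha-\rho+i)\ge i\alpha$. Given $X$, the columns of $Y$ must be orthogonal to $\operatorname{range}X+\operatorname{range}\Theta X$, which has dimension at least $\alpha+j-i$. This adds codimension at least $\beta\max(j-i,0)$. The total is at least $\alpha j>\alpha\rho/2$. ∎

**Theorem 3.** *Let $G=I_p$, $p\le n/2$ and $1/p\le\varepsilon\le1/50$. If a zero-gap semidefinite dual of (GTRP) has order $m$ and $d\le\varepsilon^2np$ multipliers, then*

$$
m\ge\binom np^{1-50\varepsilon}.
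$$

*Proof.* Take $L$, $\mathcal M$ and $Z_P$ from Lemma 8.

*Step 1: making the multipliers quadratic.* For $v\in\mathbb R^n$, put

$$
Q^+(v)=\frac{|v|^2}pI_n-vv^T,\qquad Q^-(v)=vv^T .
$$

Both satisfy the hypothesis of (F2). Let $M^\pm(v)$ be the element of $\mathcal M$ of least Frobenius norm for which

$$
C^\pm(v):=L(Q^\pm(v))+M^\pm(v)\succeq0 .
$$

By (F1),

$$
C^+(v)Z_P=0\ \text{ for }v\in P,\qquad C^-(v)Z_P=0\ \text{ for }v\perp P.\tag{12}
$$

The maps $M^\pm$ are semialgebraic, so they are twice continuously differentiable off the zero set of a nonzero polynomial. That zero set contains only finitely many hyperplanes. We can therefore choose nonzero orthogonal vectors $v^+$ and $v^-$ outside it. Define

$$
T^\pm(w)=\frac12\frac{d^2}{dt^2}\Big|_{t=0}C^\pm(v^\pm+tw),\qquad T=T^++T^- .
$$

Then $T(w)=|w|^2L(I_n)/p+\widehat M(w)$, where $\widehat M$ is a homogeneous quadratic map into $\mathcal M$. Hence all forms $w\mapsto u^TT(w)u'$ lie in one space $\mathcal Q$ of dimension at most $d+1$ that contains $|\cdot|^2$. Also, by (F1),

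$$
\langle Z_P,T(w)\rangle=|w|^2.\tag{13}
$$

Suppose that $v^+\in P$ and $v^-\perp P$. Differentiating (12) gives

$$
T^+(w)Z_P=0\ \text{ for }w\in P,\qquad T^-(w)Z_P=0\ \text{ for }w\perp P.\tag{14}
$$

Let $\xi$ be a linear combination of vectors in the ranges of such matrices $Z_P$. The nonnegative function $\xi^TC^\pm(\cdot)\xi$ vanishes at $v^\pm$, so its Hessian there is positive semidefinite:

$$
\xi^TT^\pm(w)\xi\ge0\quad\text{for all }w.\tag{15}
$$

*Step 2: finding independent vectors.* Apply Lemma 9 on $V_0=\{v^+,v^-\}^\perp$ with

$$
D=d+1,\qquad\alpha=\lceil2\varepsilon p\rceil,\qquad\beta=\lceil2\varepsilon n\rceil .
$$

Since $\varepsilon p\ge1$ and $\varepsilon n\ge2$, we have

$$
D\le\tfrac32\varepsilon^2np,\qquad\alpha\le3\varepsilon p,\qquad\beta\le\tfrac52\varepsilon n,\qquad4D/\alpha\le3\varepsilon n .
$$

The hypotheses of the lemma follow. We obtain $e_1,\dots,e_h$ with $h\ge(1-4\varepsilon)n$.

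Consider the sets $S\subseteq\{1,\dots,h\}$ of size $p-1$ that contain $1,\dots,\alpha$ and avoid $\alpha+1,\dots,\alpha+\beta$. Let $P_S$ be the span of $v^+$ and the $e_i$ with $i\in S$. By (13), there is $u_S\in\operatorname{range}Z_{P_S}$ with $u_S^TT(e_1)u_S\ne0$.

Let $S\ne S'$, and put $\Theta(w)=u_S^TT(w)u_{S'}$. Take $\xi=u_S\pm u_{S'}$. By (14) and (15), the form $\xi^TT^+(\cdot)\xi$ is positive semidefinite and vanishes at $e_1,\dots,e_\alpha$. These vectors therefore lie in its kernel. In the same way, $e_{\alpha+1},\dots,e_{\alpha+\beta}$ lie in the kernel of $\xi^TT^-(\cdot)\xi$. Adding the two forms and polarizing in $\xi$ shows that $\Theta$ satisfies (10). Thus $\Theta$ is scalar on $V$.

For $i\in S\setminus S'$, (14) gives $T^+(e_i)u_S=0$ and $T^-(e_i)u_{S'}=0$. So $\Theta(e_i)=0$, and hence $\Theta(e_1)=0$. The matrix $\big(u_S^TT(e_1)u_{S'}\big)_{S,S'}$ is therefore diagonal and nonsingular. Its rank is at most $m$, so

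$$
m\ge\binom{h-\alpha-\beta}{p-1-\alpha}.\tag{16}
$$

*Step 3: estimating (16).* We have $\alpha+1\le4\varepsilon p$ and $h-\alpha-\beta\ge(1-8\varepsilon)n\ge3n/4$. Starting from $\binom np$, first decrease both entries by one, $\alpha+1$ times. Each step multiplies the coefficient by at least $p/(2n)\ge(p/n)^2$.

Then decrease only the upper entry until it equals $h-\alpha-\beta$. This takes at most $8\varepsilon n$ steps. Each multiplies the coefficient by at least $1-4p/(3n)\ge e^{-3p/n}$. Since $n/p\ge2$, the total loss in the logarithm is at most

$$
8\varepsilon p\log(n/p)+24\varepsilon p\le50\varepsilon p\log(n/p)\le50\varepsilon\log\binom np .\qquad∎
$$

If $p\to\infty$ and $d=o(np)$, we can let $\varepsilon\to0$ and obtain $m\ge\binom np^{1-o(1)}$. Taking $\varepsilon=1/100$ gives a direct comparison with Theorem 2. For $G=I_p$, $100\le p\le n/2$ and large $n$, a zero-gap dual of order $O(n^{2.05})$ needs more than $np/10^4$ multipliers. So the dependence on $p$ in Theorem 2 cannot be removed, and the exponent $1.96$ cannot be lowered below $1$.

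*Remark 2.* The lower bound also applies to affine semidefinite representations of $\lambda_1(B)+\dots+\lambda_p(B)\le t$. Put $t=0$ and $B=-Q$, and multiply the constant term by a new variable $y_0\ge0$. Solutions with $y_0=0$ are recession directions, so the represented closed cone does not change. This gives a zero-gap dual (D) with one more multiplier and one more row.

## 4 Conclusion

For $p=o(n^{1/150})$, the full matrix multiplier in the S-lemma of Yang and Xia can be replaced by $o(n^2)$ of its linear functionals. The duality gap stays zero for every weight $G\succ0$, and the order stays $O(n^{2.05})$. At this order, a constant multiple of $np$ multipliers remains necessary for $G=I_p$ and $100\le p\le n/2$.

The two bounds do not match. For fixed $p\ge100$, they place the least number of multipliers at order $O(n^{2.05})$ between constant multiples of $n$ and $n^{1.96}$. We have not optimized the upper exponent, and the true one is open. It also remains to find explicit splitting systems, and to decide whether $o(n^2)$ multipliers suffice at polynomial order whenever $p=o(n)$.
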